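# Complexity Classifications for Branching-Time Logics with Monotone LTL Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite set $T$ of monotone, LTL-definable path properties generates a fragment of CTL\* in which only these properties may follow a path quantifier. We prove that its satisfiability problem is PSPACE-complete or EXP-complete whenever $T$ contains $\mathsf X$. The same holds if all members of $T$ are $\mathsf X$-free and one of them is an eventuality or an invariance, as is every nontrivial formula beginning with $\mathsf F$ or $\mathsf G$. In both cases the boundary is a decidable condition on the individual operators. For example, together with $\mathsf X$, the operator $\mathsf{FG}(p\vee\mathsf{XX}p)$ is PSPACE-complete, while $\mathsf{FG}(p\vee\mathsf{XX}q)$ is EXP-complete. As an application, we classify all operator fragments of CTL with the two fairness operators.

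## 1 Introduction

**Background.** Satisfiability is PSPACE-complete for modal logic [Lad77] and EXP-complete for CTL [FL79, EH85]. Meier et al. [MMTV09] and Lück [Lüc15] investigated which temporal operators cause the difference by examining subsets of the standard ones. Lück concludes by asking for such classifications in richer logics, among them CTL with fairness. Weber [Web09] classified combinations of several common extensions of CTL.

Each of these results concerns a fixed list of operators. The operators of CTL, however, are only a few instances of one scheme: a path quantifier is applied to a fixed LTL formula. Finitely many further instances give ECTL [EH86] or CTL² [KG96], and no finite set gives all of CTL\* [RM01]. One would like to know what property of an operator makes it hard. The survey [BCGM26] observes that, already in modal logic, results on arbitrary connectives tend to be negative or narrow in scope.

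**Contribution.** We identify this property for two infinite families of logics. Throughout, $T$ is a finite set of monotone, LTL-definable operators.

- Suppose $T$ contains $\mathsf X$. Satisfiability is PSPACE-complete if every operator is *asymptotic*, and EXP-complete otherwise (Theorem 16). Roughly, an operator is asymptotic if, after a bounded prefix, it only asks that one of finitely many safety conditions holds from some point on, and these conditions keep forgetting their past.
- Suppose the operators are $\mathsf X$-free and one of them is an *eventuality* or an *invariance*. Satisfiability is PSPACE-complete if every operator is *deferrable*, and EXP-complete otherwise (Theorem 17). An operator is deferrable if a witness path may be preceded by any detour that returns to its first letter.

Both criteria are decidable. The lower bounds hold for formulas written as strings, and the upper bounds hold even if subformulas are shared.

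One special case disagrees with [Lüc15], where the fragments $\{\mathsf{AF}\}$ and $\{\mathsf{AF},\mathsf{AX}\}$ are placed in PSPACE. Our theorems make them EXP-complete. Section 6 locates the gap in that argument.

Section 2 fixes notation. Section 3 isolates a method for simulating exponentially long computations without a global constraint. Sections 4 and 5 treat the fragments without and with $\mathsf X$, and Section 6 collects the results.

## 2 Preliminaries

### Path operators

Let $\Sigma$ be the power set of $\{1,\dots,k\}$, ordered by inclusion, with least letter $0$ and greatest letter $1$. Words of equal length are compared letter by letter, and $x$ *dominates* $y$ if $x\ge y$. A $k$-ary *path operator* is an upward closed, LTL-definable set $L\subseteq\Sigma^\omega$. Every formula built from $k$ arguments by $\wedge,\vee,\mathsf X,\mathsf F,\mathsf G,\mathsf U,\mathsf R$ defines one. For a language $L$ of finite or infinite words, the *residual* by $u$ is $L_u=\{\gamma\mid u\gamma\in L\}$.

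We use the following standard facts [PP04].

- Two ω-regular languages with the same ultimately periodic words are equal.
- An ω-regular language $L$ has finitely many residuals. It also has a congruence $\approx$ of finite index on nonempty finite words such that replacing factors by congruent ones, even infinitely often, does not affect membership in $L$.
- If $L$ is LTL-definable, there is $N\ge1$ with $x^N\approx x^{N+1}$ for all $x$.

We write $\mathbf 0=0^N$ and $\mathbf 1=1^N$. An operator is *$\mathsf X$-free* if it can be defined without $\mathsf X$. Membership is then invariant under *stuttering*, that is, under repeating letters or merging adjacent equal letters.

### Branching-time logics

For a finite set $T$ of operators, the formulas of $\mathcal B(T)$ are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf EL(\varphi_1,\dots,\varphi_k),\qquad L\in T.$$
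They are evaluated in Kripke structures in which every world has a successor. A tuple $\psi=(\varphi_1,\dots,\varphi_k)$ assigns a letter to each world and hence a *$\psi$-word* to each path. The formula $\mathsf EL(\psi)$ holds at $w$ if some infinite path from $w$ has its $\psi$-word in $L$. Universal quantifiers arise by negation.

We usually specify a tuple by a case distinction on its letter. By $\vec p$ and $\vec q$ we denote tuples of fresh propositions. The satisfiability problem is $\mathrm{SAT}(T)$. Hardness refers to logspace reductions.

**Proposition 1.** *For every finite set $T$ of ω-regular languages, $\mathrm{SAT}(T)\in\mathrm{EXP}$, and satisfiable formulas have finite models.*

*Proof.* Each $\mathsf EL$ is expressed by a fixed μ-calculus formula [Dam94]. Name all subformulas by fresh propositions and assert their definitions globally. The μ-calculus has satisfiability in EXP [EJ99] and the finite model property [SE89]. ∎

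### Games

Since EXP = APSPACE [CKS81], every problem in EXP is decided by a polynomially space-bounded alternating machine. We may assume that it works in rounds, each consisting of a universal binary choice followed by an existential choice. Accepting configurations repeat forever, rejecting ones have no successor, and one of these is reached in fewer than $2^n$ rounds, where $n$ is polynomial in the input length.

Put $H=8^{n+1}$. A *node* $d$ consists of a *time* $t(d)\in\{0,\dots,H\}$, a *bit* and a configuration. A time below $H$ is *active* if its last octal digit is $0$ and its other $n$ digits are $4$ or $6$. Otherwise it is *idle*.

A *move* increases the time by one. At an idle time it keeps the configuration and chooses any bit. At an active time it plays one round, and the new bit records the universal choice. Moves are defined by a propositional formula of polynomial length.

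A node is *winning* if its time is $H$, or if for each bit it has a move to a winning node with that bit. Otherwise it is *losing*. At an idle time, every move from a losing node leads to a losing node. Deciding whether the initial node $d_0$ is winning is EXP-hard.

If $d_0$ is winning, there is a *strategy tree*. Its vertices carry winning nodes, its root carries $d_0$, its leaves have time $H$, and each inner vertex has one child for each bit.

In the reductions, a world $w$ carries two nodes $d(w)$ and $d^-(w)$, written in binary on reserved propositions. We put $t(w)=t(d(w))$. For a set $I$ of times, $\iota_I$ is a propositional formula expressing $t(w)\in I$.

## 3 Exponentially long threads

The usual simulation of the game imposes its rules on all reachable worlds. Many hard operators cannot do this directly. We use instead a formula that unfolds exponentially often.

For $1\le i\le n$, let $I_i(j,j')$ be the set of times congruent to $j8^i$ or $j'8^i$ modulo $8^{i+1}$. We need two kinds of macros:

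- $\mathrm{Some}_I\varphi$, where $I$ is some $I_i(1,3)$ or the set of odd times;
- $\mathrm{All}_{J,I}\varphi$, where $(J,I)$ is $(I_i(1,3),I_i(2,5))$ or $(I_i(2,5),I_i(4,6))$.

For $t\in J$, let $t^+$ be the least element of $I$ above $t$. Note that $t^+<H$ and that no time in $(t,t^+]$ belongs to $J$.

**Definition 2.** The set $T$ *has threads* if $\mathcal B(T)$ has a formula $\rho$ and macros as above, all logspace-constructible and each macro containing $\varphi$ once, with the following properties.

In every structure there is a set of finite sequences of $\rho$-worlds, called *threads*. Up to repetition, the nodes along a thread follow moves and end at time $H$. Suffixes of threads are threads. If $\pi w\pi'$ and $w\pi''$ are threads, so is their *fusion* $\pi w\pi''$. For every $\rho$-world $w$:

- **(S1)** If $w\models\mathrm{Some}_I\varphi$ and $t(w)\notin I\cup\{H\}$, then some thread from $w$ satisfies $\varphi$ at all its worlds with time in $I$.
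- **(S2)** If $w\models\mathrm{All}_{J,I}\varphi$ and $t(w)\in J$, then every thread from $w$ has a world of time $t(w)^+$ that satisfies $\varphi$.

For every strategy tree there is a structure that contains its vertices as $\rho$-worlds, with the same nodes, such that for every vertex $x$:

- **(S3)** $x\models\mathrm{Some}_I\varphi$ if $t(x)\notin I\cup\{H\}$ and some branch from $x$ to a leaf satisfies $\varphi$ at all times in $I$.
- **(S4)** $x\models\mathrm{All}_{J,I}\varphi$ if $t(x)\in J$ and all vertices with time in $I$ satisfy $\varphi$.

**Theorem 3.** *If $T$ has threads, then $\mathrm{SAT}(T)$ is EXP-hard.*

*Proof.* Define
$$C_1=\mathrm{Some}_{\rm odd}(\text{bit}=0)\wedge\mathrm{Some}_{\rm odd}(\text{bit}=1),$$
$$C_{i+1}=\mathrm{Some}_{I_i(1,3)}\ \mathrm{All}_{I_i(1,3),I_i(2,5)}\ \mathrm{All}_{I_i(2,5),I_i(4,6)}\ C_i .$$
The formula $\rho\wedge(d=d_0)\wedge C_{n+1}$ has polynomial length. We show that it is satisfiable exactly if $d_0$ is winning.

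Given a strategy tree, (S3) and (S4) show inductively that $C_i$ holds at all vertices whose time is a multiple of $8^i$ below $H$. So the formula is satisfiable.

For the converse we prove the following by induction on $i$. *Let $w\models\rho\wedge C_i$ carry a losing node whose time $t$ is a multiple of $8^i$. Then some thread from $w$ has a losing node at time $t+8^i$.* Since no node of time $H$ is losing, the case $i=n+1$ finishes the proof.

For $i=1$, choose a bit for which all moves lead to losing nodes and apply (S1). The next seven moves are idle.

For the step, put $s=8^i$. By (S1), some thread from $w$ has worlds $w_1,w_3$ of times $t+s$ and $t+3s$ that satisfy $\mathrm{All}\,\mathrm{All}\,C_i$. Applying (S2) twice from $w_1$ gives a world of time $t+4s$ on this thread that satisfies $C_i$. Its node is losing, since all moves so far were idle. By the induction hypothesis and fusion, we can change the thread after this world so that it is losing at time $t+5s$.

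The new thread still contains $w_3$. Applying (S2) twice from $w_3$ gives a world of time $t+6s$ on it that satisfies $C_i$. The moves between $t+5s$ and $t+6s$ are idle, so this node is losing too. A second use of the induction hypothesis and of fusion gives a losing node at time $t+7s$. The remaining moves up to $t+8s$ are idle. ∎

## 4 Fragments without X

**Definition 4.** An operator $L$ is

- *local* if membership depends only on the first letter;
- *deferrable* if $a\beta\in L$ implies $axa\beta\in L$ for all $a\in\Sigma$, $x\in\Sigma^*$ and $\beta\in\Sigma^\omega$;
- an *eventuality* if $a^\omega\notin L$ and $a1^\omega\in L$ for some letter $a$;
- an *invariance* if $a^\omega\in L$ and $a0a^\omega\notin L$ for some letter $a$.

The operators $\mathsf F$, $\mathsf{GF}$ and $\mathsf{FG}$ are deferrable eventualities. The operators $\mathsf G$, $\mathsf U$ and $\mathsf R$ are not deferrable.

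### 4.1 The deferrable fragments

**Theorem 5.** *If all operators in $T$ are deferrable, then $\mathrm{SAT}(T)\in\mathrm{PSPACE}$.*

*Proof.* Let $\epsilon_j=\mathsf EL^j(\psi_j)$, for $1\le j\le m$, be the temporal subformulas of the input, with inner ones listed first. A *type* assigns truth values to these and to the propositions, and so determines a letter for each $\psi_j$. Its *demands* are the pairs $(j,a)$ such that $\epsilon_j$ is true and $\psi_j$ has the letter $a$.

A *state* consists of a type, a set of *forbidden* residuals of each $L^j$, and a set of pairs $(j,a)$ called its *range*. The range must contain the demands of the type, and $L^j$ must be forbidden if $\epsilon_j$ is false.

The state *of a world* $w$ has the type of $w$. It forbids all residuals of $L^j$ that contain the $\psi_j$-word of no path from $w$. Its range consists of the demands of all worlds reachable from $w$. A state is *realizable* if it agrees with the state of some world, except that it may forbid less.

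A state $s'$ *may follow* $s$ if two conditions hold. Its range is included in that of $s$. And whenever $s$ forbids a residual $P$ of $L^j$, the state $s'$ forbids $P_a$, where $a$ is the letter of $\psi_j$ in $s$.

A *certificate* for a state $s$ of range $R$ is a finite graph without dead ends, labelled with states. All vertices are reachable from a root labelled $s$, and each state may follow its predecessors. Moreover:

1. No path has a $\psi_j$-word in a residual forbidden at its first vertex.
2. Every label whose range is smaller than $R$ is realizable.
3. For every $(j,a)\in R$, every vertex of range $R$ can reach a vertex with demand $(j,a)$ that starts a path with $\psi_j$-word in $L^j$.

*A state with a certificate is realizable.* Give every vertex of smaller range, as additional successors, the successors of a world that realizes its label. By induction on $j$, the truth value of $\epsilon_j$ and the forbidden residuals of $L^j$ are as labelled.

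Indeed, paths inside the graph respect the forbidden residuals by (1). A path that leaves the graph does so at a vertex where the corresponding residual is still forbidden, and from there it has the word of a path from the realizing world. If $\epsilon_j$ is labelled true at a vertex of smaller range, the attached structure supplies a witness. At a vertex of range $R$, condition (3) and deferrability supply one. Finally, the root has range exactly $R$, by (3).

*The state of a world $w$ in a finite structure has a certificate of a simple shape.* Choose a world $b$ of range $R$ that is reachable from $w$ and from every world of range $R$ that it reaches. Take copies of the following paths, glued at their end points:

- a path from $w$ to $b$;
- for each $(j,a)\in R$, a lasso from $b$ that reaches a world with this demand and continues as a witness for it (one arbitrary lasso if $R$ is empty);
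- for each lasso, a path back to $b$ from its last vertex of range $R$, or from its cycle if the range never drops.

This is a certificate. It consists of $O(m)$ unbranched segments, where we also cut at the start of each witness.

A nondeterministic algorithm guesses the end points of these segments and traverses each segment one state at a time. It checks that each state may follow the previous one, and it calls itself on states of smaller range. It checks that every vertex of range $R$ leads back to $b$. For each segment it stores only the $\approx$-classes of its $\psi_j$-words.

It suffices to test (1) at the end points. This test, and the test that the lassos are witnesses, can be made after replacing each segment by a congruent word of constant length. Both are then emptiness tests for ω-automata of polynomial size.

The recursion has depth $O(m)$, so the algorithm runs in polynomial space. It accepts only realizable states, and it accepts all states of worlds in finite structures. Proposition 1 and Savitch's theorem complete the proof. ∎

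For the lower bounds, let $L$ be an $\mathsf X$-free eventuality with letter $a$. For a formula $\alpha$, let the tuple $\alpha^*$ have the letter $1$ where $\alpha$ holds and $a$ elsewhere. Put
$$\mu(\alpha)=\neg\alpha\wedge\mathsf EL(\alpha^*),\qquad\nu(\alpha)=\neg\alpha\wedge\neg\mathsf EL(\alpha^*).$$
Monotonicity and stuttering give three properties.

- **(P1)** No $\mu(\alpha)$-world is reachable from a $\nu(\alpha)$-world.
- **(P2)** If no $\alpha$-world is reachable from $w$, then $w\models\nu(\alpha)$.
- **(P3)** If $w\models\neg\alpha$ and $\alpha$ holds from some point on along a path from $w$, then $w\models\mu(\alpha)$.

**Theorem 6.** *If $T$ contains an $\mathsf X$-free eventuality, then $\mathrm{SAT}(T)$ is PSPACE-hard.*

*Proof.* We adapt the reductions in [Lad77, Lüc15]. Let $Q_1x_1\cdots Q_nx_n\,\eta$ be a quantified Boolean formula with $\eta$ in negation normal form. Obtain $\delta_n$ from $\eta$ by replacing the literals $x_i$ and $\neg x_i$ with $\mu(p_i^1)$ and $\mu(p_i^0)$. Let $\delta_{i-1}$ be the conjunction of $\mu(y_i^0)$ and $\mu(y_i^1)$ if $Q_i=\forall$, and their disjunction otherwise. Put $\theta_i^b=\nu(p_i^{1-b})\wedge\delta_i$. The reduction outputs
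$$\delta_0\wedge\bigwedge_{i,b}\nu(y_i^b\wedge\neg\theta_i^b).$$

In a model, every reachable $\mu(y_i^b)$-world can reach a $\theta_i^b$-world. Otherwise it would satisfy $\mu(y_i^b\wedge\neg\theta_i^b)$, contrary to (P1). From the $\theta_i^b$-world on, $\mu(p_i^{1-b})$ is false by (P1). Following these steps for $i=1,\dots,n$ thus yields a proof tree for the input.

Conversely, take a proof tree and add a loop to every vertex. Make $y_i^b$ true at the vertices that set $x_i=b$. Give each leaf a further looping successor at which $p_i^b$ holds exactly if the leaf assigns $b$ to $x_i$. This is a model by (P2) and (P3). ∎

### 4.2 Hard fragments

**Theorem 7.** *Let $T$ consist of $\mathsf X$-free operators. If $T$ contains an invariance, or both an eventuality and an operator that is not deferrable, then $\mathrm{SAT}(T)$ is EXP-hard.*

We first extract an operator resembling $\mathsf{EG}$, and then use it to build threads.

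**Lemma 8.** *Under these assumptions there are a formula $\mathrm{in}$, a macro $\Diamond(\chi,\iota,\varphi)$ containing $\varphi$ once, and in every structure a set of* good *paths, finite or infinite, through $\mathrm{in}$-worlds, such that:*

- **(G1)** *If $w\pi$ is a path of $\mathrm{in}$-worlds and $\pi$ is nonempty, then $w\pi$ is good exactly if $\pi$ is good.*
- **(G2)** *Let $w\models\mathrm{in}\wedge\neg\iota$. If $w\models\Diamond(\chi,\iota,\varphi)$, then some good path from $w$ satisfies $\chi\wedge(\iota\to\varphi)$ throughout. The converse holds if this path meets $\iota$ only finitely often.*
- **(G3)** *Every finite tree with a valuation extends to a structure in which its vertices satisfy $\mathrm{in}$, and the good paths from them are the branches to the leaves, possibly with the leaf repeated forever.*

*Proof.* There are $L\in T$, a letter $a$ and an ultimately periodic $\beta$ with $a\beta\in L$ and $a0a\beta\notin L$. For an invariance, take $\beta=a^\omega$. Lowering $a$ to $0$ one argument at a time, we find letters $c<b\le a$ that differ in one argument and satisfy
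$$aba\beta\in L,\qquad aca\beta\notin L.$$
Let $\psi$ have the letter $0$ where $\chi$ fails, and $a$ where $\chi\wedge\neg\iota$ holds. Where $\chi\wedge\iota$ holds, let it have $b$ if $\varphi$ is true and $c$ otherwise. Only one component of $\psi$ mentions $\varphi$.

*Case 1: $L$ is an invariance.* Put $\mathrm{in}=\top$ and $\Diamond(\chi,\iota,\varphi)=\chi\wedge\mathsf EL(\psi)$, and call all infinite paths good. Up to stuttering, a $\psi$-word that starts with $a$ and contains $c$ or $0$ is dominated by $aca^\omega$. A word in $a\{a,b\}^*a^\omega$ likewise dominates $aba^\omega$. This gives (G2). For (G3), add loops at the leaves.

*Case 2: $T$ contains an eventuality.* For $0\le j\le3$, define the *zone*
$$Z_j=\bigwedge_{1\le i\le j}\nu(p_i)\wedge\bigwedge_{j<i\le3}\mu(p_i).$$
A world may lie in no zone. By (P1), the zone index never decreases along a path.

Let $\psi^{x,y}$ have the letters $a$, $x$, $y$ on $Z_0$, $Z_1$, $Z_2$, the letter of $\vec q$ on $Z_3$, and $0$ outside the zones. Let $\psi'$ agree with $\psi$ on $Z_0$ and with $\psi^{b,a}$ elsewhere. Put
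$$\mathrm{in}=Z_0\wedge\neg\mathsf EL(\psi^{c,a})\wedge\neg\mathsf EL(\psi^{b,0}),\qquad\Diamond(\chi,\iota,\varphi)=\chi\wedge\mathsf EL(\psi').$$
By stuttering, a $Z_0$-successor of an $\mathrm{in}$-world satisfies $\mathrm{in}$.

Call a finite path of $\mathrm{in}$-worlds good if it can be continued by one or more $Z_1$-worlds and then by a path from a $Z_2$-world whose $\psi^{b,a}$-word $\gamma$ satisfies $ab\gamma\in L$. Then (G1) and the converse part of (G2) are immediate.

Now consider a path from a world satisfying $\mathrm{in}\wedge\chi\wedge\neg\iota$, and suppose its $\psi'$-word is in $L$. It meets $Z_2$, since otherwise its $\psi^{b,0}$-word would dominate its $\psi'$-word. Write the $\psi'$-word as $x\gamma$, where $\gamma$ starts at the first $Z_2$-world and hence with $a$. The $\psi^{c,a}$-word is then $x'\gamma\notin L$ for some $x'\in a\{a,c,0\}^*$.

If the prefix had a world outside the zones, then $x\gamma\le a0\gamma\le x'\gamma$ up to stuttering, which is impossible. If it had no $Z_1$-world, then $x\le x'$, which is impossible too. So the prefix consists of $Z_0$-worlds followed by $Z_1$-worlds, and $ac\gamma\notin L$. Therefore $x$ contains neither $c$ nor $0$ in its $Z_0$-part, and $ab\gamma\in L$. This proves (G2).

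For (G3), connect the leaves to a world $z_1$, this to a world $z_2$, and this to a lasso on which $\vec q$ spells $\beta$. Attach looping worlds $s_1,s_2,s_3$ to the leaves, to $z_1$ and to $z_2$, respectively, and make $p_i$ true only at $s_i$. The tree, $z_1$, $z_2$ and the lasso then form the four zones. Up to stuttering, all $\psi^{c,a}$-words and $\psi^{b,0}$-words from the tree are dominated by $aca\beta$, so its vertices satisfy $\mathrm{in}$. The branches to the leaves are good because $aba\beta\in L$. ∎

*Proof of Theorem 7.* We show that $T$ has threads. Write $\Diamond\chi=\Diamond(\chi,\bot,\top)$ and $\Box\chi=\neg\Diamond\neg\chi$. At an $\mathrm{in}$-world, $\Box y$ says that every good path meets $y$. If $y$ is still false there, all $\mathrm{in}$-successors inherit $\Box y$. As in the $\mathsf{AF}$ reduction of [Lüc15], we control such obligations by existential formulas that forbid them to be pending.

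Let $d_j$ denote the $j$-th bit in the code of $d$, and let $r$ be the parity of the current time. We use propositions $y^0_{j,\sigma},y^1_{j,\sigma}$ for $\sigma\in\{0,1\}$, and a proposition $y_I$ for each set $I$ that occurs last in a macro $\mathrm{All}_{J,I}$. The formula $\rho$ asserts $\mathrm{in}$ and the following.

1. There is a move from $d^-$ to $d$, or $d^-=d=d_0$.
2. $\Box y^r_{j,\sigma}$ holds exactly if $d_j=\sigma$, and $\Box y^{1-r}_{j,\sigma}$ holds exactly if $d^-_j=\sigma$. If $t<H$, then all $y^r_{j,\sigma}$ are false.
3. Each $y_I$ is false. If $t-1\in I$, then $\Diamond(\neg y_I\wedge\neg\iota_I)$ holds.

The macros are
$$\mathrm{Some}_I\varphi=\Diamond(\rho,\iota_I,\varphi),\qquad\mathrm{All}_{J,I}\varphi=\neg\Diamond(\neg y_I,\iota_I,\neg\varphi).$$
A thread is a finite path of $\rho$-worlds in which exactly the last world has time $H$.

Let $w$ and its successor $w'$ satisfy $\rho$, with $t(w)<H$. Then $w'$ inherits every $\Box y^r_{j,d_j(w)}$. If the parities agree, this gives $d(w')=d(w)$. Otherwise it gives $d^-(w')=d(w)$, so a move is made. Hence threads follow moves.

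A good path of $\rho$-worlds cannot end with a node of time below $H$, nor keep it forever, because it must meet $y^r_{j,d_j}$. This proves (S1).

For (S2), follow the thread up to its first world of time $t(w)^++1$, and continue with the path provided by (3). The result is a good path that avoids $y_I$. It meets $\iota_I$ finitely often, and only on the thread at time $t(w)^+$. By (G2), one of these worlds satisfies $\varphi$.

Now take a strategy tree. Let $d^-$ be the node of the parent, or $d_0$ at the root. At a vertex $x$ of parity $r$, make $y^{1-r}_{j,\sigma}$ true exactly if $d^-_j=\sigma$. At a leaf, also make $y^r_{j,\sigma}$ true exactly if $d_j=\sigma$.

Give each inner vertex $x$ a further child $z_x$ of time $0$. At $z_x$, make $y^r_{j,\sigma}$ true exactly if $d_j(x)=\sigma$, and make $y_I$ true unless $t(x)-1\in I$. All other $y$-propositions are false. Apply (G3).

Every vertex of the strategy tree satisfies $\rho$, since for inner vertices the path $xz_x$ witnesses all required $\Diamond$-formulas. Property (S3) follows from (G2). For (S4), a good path from $x$ either reaches time $t(x)^+$, where $\varphi$ holds, or turns to some $z_{x'}$ earlier. In the second case it meets $y_I$, because the elements of $I$ and $J$ are multiples of $8$. ∎

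## 5 Fragments with X

Let $P$ be a residual of an operator, and assume $\Sigma P\subseteq P$. Such sets are known as absolute liveness properties [Sis94]. A *component* of $P$ is a maximal set $K\subseteq\Sigma^*$ with $(K\mathbf 1)^\omega\subseteq P$. Let $\mathrm{FG}(K)$ be the set of infinite words that have a suffix all of whose finite prefixes are in $K$.

**Lemma 9.** *There are finitely many components. Each is regular and closed under factors and under $z,z'\mapsto z\mathbf 1z'$. Moreover, $P$ is included in the union of the sets $\mathrm{FG}(K)$.*

*Proof.* By maximality, components are unions of $\approx$-classes, possibly with the empty word, and they are closed under $z,z'\mapsto z\mathbf 1z'$.

Let $y_i$ be a factor of $z_i\in K$ for each $i$. After its blocks $\mathbf 1$ are lengthened, $y_1\mathbf 1y_2\mathbf 1\cdots$ dominates a word in $\Sigma^*z_2\mathbf 1z_3\mathbf 1\cdots$, so it lies in $P$. This gives closure under factors.

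If $xv^\omega\in P$ and the $y_i$ are factors of $v^\omega$, the same lengthening makes $y_1\mathbf 1y_2\mathbf 1\cdots$ dominate a word in $\Sigma^*xv^\omega$. So all factors of $v^\omega$ lie in one component. ∎

**Definition 10.** A residual $P$ is *forgetful* if $\Sigma P\subseteq P$ and the following hold.

- **(F1)** $P$ is the union of the sets $\mathrm{FG}(K)$ over its components $K$.
- **(F2)** For each component $K$ there is $M$ such that every word of length $M$ in $K$ has a prefix $xa$ with $x\in\Sigma^+$, $a\in\Sigma$ and $K_{xa}=K_a$.

An operator $L$ is *asymptotic* if its residuals by all words of some fixed length are forgetful.

By (F1), membership in a forgetful set does not depend on finite prefixes. The sets $\emptyset$ and $\Sigma^\omega$ are forgetful, so $\mathsf X$ is asymptotic. So are $\mathsf{FG}p$, $\mathsf{FG}(p\vee\mathsf Xq)$ and $\mathsf{FG}(p\vee\mathsf{XX}p)$. In the last example, (F2) holds because the past is forgotten after each letter $1$.

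In contrast, $\mathsf{FG}(p\vee\mathsf{XX}q)$ violates (F2) on the words in which $q$ always holds and $p$ never does. The operators $\mathsf F$ and $\mathsf{GF}$ violate (F1). Each of $\mathsf G$, $\mathsf U$ and $\mathsf R$ has residuals by arbitrarily long words that violate $\Sigma P\subseteq P$.

### 5.1 The asymptotic fragments

**Theorem 11.** *If all operators in $T$ are asymptotic, then $\mathrm{SAT}(T)\in\mathrm{PSPACE}$.*

*Proof.* Spell out the bounded prefixes with $\mathsf{EX}$ and apply (F1). With sharing, the size grows by a constant factor. The input then uses only $\mathsf{EX}$ and subformulas $\epsilon_j=\mathsf E\,\mathrm{FG}(K^j)(\psi_j)$, for $1\le j\le m$, where all $K^j$ satisfy (F2) with a common $M$.

The *level* of a world is the set of all $j$ such that $\epsilon_j$ holds. It is the union of the levels of the successors. A level is *realizable* if some world has it.

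We also read the $\epsilon_j$ as propositions. The input and all $\psi_j$ then become modal formulas, of depth at most $D$, say. For a set $\Lambda$ of levels, a *$\Lambda$-structure* is a structure for this reading in which every level belongs to $\Lambda$ and is the union of the levels of the successors.

Satisfiability in $\Lambda$-structures is decidable in polynomial space, given a membership test for $\Lambda$. Use Ladner's depth-first algorithm [Lad77], with one extra successor for each member of the current level. A *piece* is the unravelling of a $\Lambda$-structure, cut off at depth $D+M$.

If $\Lambda$ consists of all realizable levels, then satisfiability in $\Lambda$-structures coincides with satisfiability. To see this, take a piece and give each leaf, as its only successor, a world that realizes its level. It remains to recognize the realizable levels.

*Claim.* Let $\Lambda$ consist of $\lambda$ and its realizable proper subsets. Then $\lambda$ is realizable exactly if the following two conditions hold.

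- **(a)** For each $j\notin\lambda$, the following modal formula $\theta_j$ is satisfiable in a $\Lambda$-structure: the level is $\lambda$, and no path of $M$ worlds of level $\lambda$ from here has its $\psi_j$-word in $K^j$.
- **(b)** For each $j\in\lambda$ that lies in no smaller member of $\Lambda$, there is a cycle of types of level $\lambda$, each satisfiable in a $\Lambda$-structure. Here a type fixes the truth of all subformulas, and a subformula $\mathsf{EX}\alpha$ must be true whenever $\alpha$ is true in the next type. Repeating the cycle must give a $\psi_j$-word in $\mathrm{FG}(K^j)$ and, for all $i\notin\lambda$, a $\psi_i$-word outside $\mathrm{FG}(K^i)$.

Suppose $\lambda$ is realizable, and take a finite structure generated by a world of this level. In (b), an ultimately periodic witness for $\epsilon_j$ stays at level $\lambda$ and provides the cycle.

For (a), let $w$ have level $\lambda$. Let $h(w)$ be the greatest number of worlds on a path from $w$ within level $\lambda$ whose $\psi_j$-word is in $K^j$. It is finite by König's lemma. Choose $w$ with $h(w)$ minimal, and suppose $h(w)\ge M$. By (F2), such a path has a prefix with word $xa$, where $x$ is nonempty and $K^j_{xa}=K^j_a$. If this prefix ends in $w'$, then $h(w)\ge|x|+h(w')$, a contradiction. So $w\models\theta_j$.

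Conversely, assume (a) and (b). We assemble a structure from four kinds of parts.

- Take a piece for each $\theta_j$, and arrange these pieces in a chain. The leaves of level $\lambda$ of each piece lead to the root of the next, and those of the last lead to a new world of level $\lambda$, the *hub*. If the chain is empty, its start is the hub.
- For each cycle in (b), take a piece for each of its types. Connect each root to the next root, and also to the root of a fresh copy of the next piece. All leaves of level $\lambda$ lead to the start of the chain.
- Every leaf of smaller level leads to a world that realizes this level in a separate structure.
- The hub leads to the start of the chain, to all cycles, and to a realization of each smaller level in $\Lambda$.

The roots on the cycles keep their types, and the roots in the chain still satisfy their formulas $\theta_j$. We check, from inner to outer subformulas, that each $\epsilon_j$ has its labelled value.

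From a world labelled with $j$, follow successors labelled with $j$, leaving a cycle through a fresh copy. This reaches a separate structure in which $\epsilon_j$ holds, or else the hub. The hub leads to a witness for every $j\in\lambda$.

Now consider a path from a world not labelled with $j$. If it enters a separate structure, it is not a witness. Otherwise it has level $\lambda$ forever, so $j\notin\lambda$. It then either stays on a cycle or visits the root of the piece for $\theta_j$ infinitely often. In both cases its $\psi_j$-word is outside $\mathrm{FG}(K^j)$. This proves the claim.

The cycles in (b) can be guessed one type at a time, storing only congruence classes of their words. The claim therefore gives a recursion of depth at most $m+1$ with polynomial space per call. ∎

### 5.2 Hard fragments

**Theorem 12.** *If $T$ contains $\mathsf X$ and an operator $L$ that is not asymptotic, then $\mathrm{SAT}(T)$ is EXP-hard.*

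Monotonicity gives $\Sigma L_{x\mathbf 0}\subseteq L_{x\mathbf 0}$ for every $x$, since $x\mathbf 00\approx x\mathbf 0$. Lemma 13 treats the case that one of these residuals is not forgetful. Lemmas 14 and 15 treat the case that all of them are.

In both reductions, a world carries a *label*, consisting of a node and one of constantly many further values. We will list which labels may follow which, and sometimes which successors must exist. The formula $\mathrm{ok}$ says that the present label is legal and that the successors obey the list. To require a move, it copies $d$ bit by bit into $d^-$ at the successors and checks the move there. So $\mathrm{ok}$ is a modal formula of polynomial length. A world that violates it is a *defect*. Put $\mathrm{ok}_m=\bigwedge_{j\le m}(\mathsf{AX})^j\,\mathrm{ok}$.

**Lemma 13.** *If $u$ ends in $\mathbf 0$ and $P=L_u$ is not forgetful, then $\mathrm{SAT}(\{\mathsf X,L\})$ is EXP-hard.*

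*Proof.* We first construct a tuple $\psi$ of modal formulas with the following property.

> $(*)$ If $d_0$ is winning, then in some structure no path has its $\psi$-word in $P$. If $d_0$ is losing, then in every structure some path has its $\psi$-word in $P$.

Each label will have a *template* letter. The tuple $\psi$ has this letter where $\mathrm{ok}_N$ holds, and $1$ elsewhere. We fix a component $K$ below.

For the second half of $(*)$, it suffices to find from every world a finite path whose $\psi$-word dominates a word in $K\mathbf 1\cup1^+$. By Lemma 9, the concatenation of such paths dominates a word in $(K\mathbf 1)^\omega\subseteq P$. In particular, a path ending in a defect will do if its template word before the defect is in $K$, because its last $N$ letters are $1$.

*Case 1: (F1) fails.* Choose a component $K$ and a word $xv^\omega\in\mathrm{FG}(K)\setminus P$. All finite factors of $v^\omega$ are in $K$, and no suffix of $v^\omega$ is in $P$.

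A label is a pair $(i,d)$, where $i$ is a position of $v$ and determines the template. At each step, $i$ advances cyclically. Before time $H$, the node makes a move, and successors with both bits must exist. At time $H$, it is reset to $d_0$.

If $d_0$ is winning, repeating a strategy tree gives a structure without defects, in which all $\psi$-words are suffixes of $v^\omega$. If $d_0$ is losing, go from any world to the next reset and then keep the node losing. This path must meet a defect, as required.

*Case 2: (F2) fails for $K$.* Since $K$ has finitely many residuals, there is a word $a_0\cdots a_m\in K$ such that $K_{a_0\cdots a_i}\ne K_{a_i}$ for all $i\ge1$, and $K_{a_0\cdots a_m}=K_{a_0\cdots a_{l-1}}$ for some $l$ with $1\le l\le m$. Regard its positions as a lasso in which $l$ follows $m$.

As $K$ is closed under factors, we can choose $y_i\in K_{a_i}\setminus K_{a_0\cdots a_i}$ for each $i\ge1$. Also choose $g\in K$ that lies in no other component. It is obtained by joining one separating word per component with blocks $\mathbf 1$.

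The *main* labels are the start label $(0,d_0)$ and the pairs $(i,d)$ with $i\ge1$. Their template is $a_i$. The other labels are the positions of the *side words* $y_i\mathbf 1g\mathbf 1$, with the evident templates. The following successors are permitted, and those named first and second are also required.

- Before time $H$, a main label has main successors with both bits, which advance along the lasso and make a move.
- A main label with $i\ge1$ has a successor that begins the $i$-th side word.
- A side word is spelled in order and is followed by the start label.

If $d_0$ is winning, a strategy tree gives a structure without defects. Every path contains infinitely many occurrences of $g$, and infinitely many factors outside $K$, namely those from a start label to the end of some $y_i$. So its word lies in no $\mathrm{FG}(K')$ for a component $K'$, and hence not in $P$.

Let $d_0$ be losing. From a start label, keep the node losing until a defect is met. The template word is in $K$. From any other label, follow the side word to its end or to a defect. The template word is a factor of $a_iy_i\mathbf 1g\mathbf 1\in K$. If no defect occurs, it is a suffix of this word and so lies in $K\mathbf 1\cup1^+$. This establishes $(*)$.

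It remains to access the residual $P$ through $L$. For a tuple $\xi$, let $\mathrm{spell}(\xi)$ be the modal formula saying that the $\xi$-words of all paths begin with $u$. Put
$$\mathrm{yes}=\mathrm{spell}(\vec q)\wedge\mathsf EL(\vec q),\qquad\mathrm{no}=\mathrm{spell}(\vec q)\wedge\neg\mathsf EL(\vec q).$$
Since $\Sigma P\subseteq P$, no path of length at least $|u|$ leads from a $\mathrm{no}$-world to a $\mathrm{yes}$-world. Let $\psi'$ agree with $\vec p$ wherever a $\mathrm{yes}$-world is reachable in at most $|u|$ steps, and with $\psi$ elsewhere. The reduction outputs
$$\mathrm{spell}(\psi')\wedge\neg\mathsf EL(\psi')\wedge(\mathsf{EX})^{2|u|}\,\mathrm{no}.$$

In a model, go $|u|$ steps beyond the $\mathrm{no}$-world. In the substructure generated there, $\psi'$ equals $\psi$, and no path has its word in $P$. By $(*)$, the node $d_0$ is winning.

Conversely, let $S$ be the structure given by $(*)$. Let $S'$ be a structure with two paths from its root, which share their first $|u|$ worlds and on which $\vec q$ spells $u1^\omega$ and $uu0^\omega$. Since $P$ is neither empty nor $\Sigma^\omega$, its root satisfies $\mathrm{yes}$, and a world at depth $|u|$ satisfies $\mathrm{no}$.

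Form the synchronous product $S\times S'$, whose projections are bisimulations. Let $\vec p$ agree with $\psi$ on it. Finally, prepend a path of $|u|$ worlds on which $\vec p$ spells $u$, leading to a pair whose second entry is the root of $S'$. This is a model. ∎

From now on, assume that $L$ is not asymptotic and that every $L_{x\mathbf 0}$ is forgetful. We record one consequence:

> $(\dagger)$ Membership in $L_{x\mathbf 0}$ does not depend on finite prefixes. If $L_{x\mathbf 0}$ contains a word with infinitely many factors $\mathbf 0$, then $L_{x\mathbf 0}=\Sigma^\omega$.

For the second statement, lengthen these factors without bound. By (F1), some component then contains $0^*$, so $0^\omega\in L_{x\mathbf 0}$.

Relative to an infinite word $\beta$, call $x$ *dead* if no word in $L_x$ has a common suffix with $\beta$, and *alive* otherwise. Extending or lowering a dead word keeps it dead.

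**Lemma 14.** *There are an ultimately periodic word $\beta$ and nonempty words $u,e,e^-$ such that $u\beta\in L$, $L_{ue}=L_u$, and $ue^-$ is dead. The word $e^-$ arises from $e$ by switching off one argument in the first letter, and $|e|\ge|u|+N$.*

*Proof.* By $(\dagger)$ and monotonicity, $L_{x\mathbf 0}\subseteq L_x$ for all $x$. Since $L$ is not asymptotic, the inclusion is strict for arbitrarily long $x$. Choose such an $x=uex'$ with $e$ nonempty and $L_{ue}=L_u$, and an ultimately periodic $\beta\in L_x\setminus L_{x\mathbf 0}$. Then $u$ is alive. The word $u\mathbf 0$ is dead, by $(\dagger)$ and $L_{u\mathbf 0}\subseteq L_{x\mathbf 0}$.

Replace $e$ by $e^N$, so that $ee\approx e$ and $|e|\ge N$. Lower $e=e_0>e_1>\dots>e_m=0^{|e|}$ one argument at a time, and put $f_i=e_ie$. There is an $i$ such that all words $uf_i^j$ are alive but some $uf_{i+1}^j$ is dead. Put
$$g=f_i^{N+1},\qquad g^-=f_{i+1}f_i^N.$$
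The word $ug$ is alive. Some $ug(g^-)^j$ is dead, because it is dominated by a word with the same residual as $uf_{i+1}^j$. Let $u'$ be the last alive word of this form. It ends in $f_i^N$, so $u'g\approx u'$, while $u'g^-$ is dead.

Write $g=g_1g_2$, where $g_2$ starts with the letter in which $g$ and $g^-$ differ. Take $u'gg_1$ as the new $u$, and a sufficiently high power of $g_2g_1$ as the new $e$. Finally, replace $\beta$ by a word in $L_u$ that has a common suffix with it. ∎

For every $k$ and every prefix $e'$ of $e$, the words $ue^ke^-$ and $ue^ke'\mathbf 0$ are dead. For the latter, lengthen $\mathbf 0$ until the word is dominated by $ue^{k+1}e^-$.

**Lemma 15.** *The set $\{\mathsf X,L\}$ has threads.*

*Proof.* Put $\ell=|e|$ and $r=0^{\ell-|u|}u$. The word $r$ begins with $\mathbf 0$. It lets us start $L$ afresh in the middle of a path.

A label is either a position in a lasso for $\beta$, or a position in a *block* of length $\ell$. A block carries a node and is of kind *main*, *probe* or *exit*. Positions advance in order. The following transitions between blocks are permitted.

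- A main block may be followed by a probe or exit block with the same node.
- A main or probe block may be followed by a main block, making a move.
- An exit block, or a main block of time $H$, may be followed by the start of the lasso.

Every infinite path with finitely many defects thus ends in the cycle of the lasso.

We use three templates. All of them spell $\beta$ on the lasso. On blocks they spell the following, where conditions involving $\rho$ or $\varphi$ are evaluated at the first world of the block.

| Template | Main block | Probe block | Exit block |
|---|---|---|---|
| $\xi_0$ | $0^\ell$ | $0^\ell$ | $r$ |
| $\xi_1$ | $e$ if $\rho\wedge(\iota_I\to\varphi)$, else $e^-$ | $r$ | $0^\ell$ |
| $\xi_2$ | $r$ if $t\in J$; $e^-$ if $\iota_I\wedge\varphi$; else $e$ | $e$ | $e$ if $t\in I$, else $0^\ell$ |

Since $e$ and $e^-$ differ in one argument of their first letter, $\varphi$ occurs once in $\xi_1$ and once in $\xi_2$. Let $\hat\xi$ agree with $\xi$ where $\mathrm{ok}_N$ holds, and be $0$ elsewhere. Define
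$$\rho=(\text{start of a main block})\wedge\mathrm{ok}_{3\ell}\wedge(\mathsf{EX})^{2\ell-|u|}\big(\text{exit}\wedge\mathsf EL(\hat\xi_0)\big),$$
$$\mathrm{Some}_I\varphi=(\mathsf{EX})^{2\ell-|u|}\big(\text{probe}\wedge\mathsf EL(\hat\xi_1)\big),\qquad\mathrm{All}_{J,I}\varphi=(\mathsf{AX})^{\ell-|u|}\neg\mathsf EL(\xi_2).$$
In each case, $L$ is applied at the point where the template starts to spell $u$.

A thread is a sequence of $\rho$-worlds that ends at time $H$, in which each world is connected to the next by a path without defects through one main block and at most one probe block.

The *damaged* $\xi$-word of a path is its $\xi$-word with the letter $0$ placed at every defect on the path and at the $N$ preceding positions. It lies between the $\hat\xi$-word and the $\xi$-word. It either has a common suffix with $\beta$ or contains $\mathbf 0$ infinitely often. By $(\dagger)$, a damaged word in $L$ therefore has no dead prefix.

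*(S1).* The witness for $\mathrm{Some}_I\varphi$ has its damaged $\xi_1$-word in $L$. This word begins with $u$, because of $\mathrm{ok}_{3\ell}$. Suppose that, before the lasso, the path meets a defect, a further probe block, an exit block, or a main block spelling $e^-$. The first such event produces a prefix dominated by some $ue^ke^-$ or $ue^ke'\mathbf 0$, which is dead. So the path runs without defects through main blocks up to time $H$, and their first worlds satisfy $\rho\wedge(\iota_I\to\varphi)$. These worlds, preceded by $w$, form the required thread.

*(S2).* Suppose $\varphi$ fails at the world $w'$ of time $t(w)^+$ on a thread from $w$. Follow the thread to $w'$, and continue with the witness contained in $\rho$, which passes through an exit block into the lasso.

Let $\gamma_0$ and $\gamma_2$ be the damaged $\xi_0$-word and $\xi_2$-word of this path from the start of the lasso on. We have $\gamma_0\in L_u$. If there is no defect, then $\gamma_2=\gamma_0$. Otherwise the two words share a prefix $x\mathbf 0$ ending at the first defect. After it, either both have a common suffix with $\beta$, or both contain $\mathbf 0$ infinitely often. By $(\dagger)$, $\gamma_2\in L_u$ in all cases.

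Starting $\ell-|u|$ steps after $w$, the $\xi_2$-word of the whole path dominates $ue^k\gamma_2\in L$ for some $k$. This contradicts $w\models\mathrm{All}_{J,I}\varphi$.

*(S3) and (S4).* Given a strategy tree, let each vertex be the start of a main block. Follow this block by an exit block. For an inner vertex, also follow it by a probe block, and connect both the main and the probe block to the children. Connect all exit blocks, and the main blocks of the leaves, to one lasso.

There are no defects, and $\rho$ holds at every vertex because $u\beta\in L$. In (S3), the probe block followed by the given branch spells some $ue^k\beta\in L$. In (S4), every path ends in the lasso. It either takes an exit before time $t(x)^+$, giving a prefix $ue^k0^\ell$, or reaches that time, giving a prefix $ue^ke^-$. Both prefixes are dead. ∎

Theorem 12 follows from Lemma 13, Lemma 15 and Theorem 3.

## 6 Summary and conclusion

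**Theorem 16.** *Let $T$ be a finite set of path operators that contains $\mathsf X$. Then $\mathrm{SAT}(T)$ is PSPACE-complete if all operators in $T$ are asymptotic, and EXP-complete otherwise.*

*Proof.* Combine Proposition 1 and Theorems 11 and 12 with the PSPACE-hardness of serial modal logic [Lad77]. ∎

**Theorem 17.** *Let $T$ be a finite set of $\mathsf X$-free path operators.*

1. *If all of them are local, then $\mathrm{SAT}(T)$ is NP-complete.*
2. *If $T$ contains an eventuality or an invariance, then $\mathrm{SAT}(T)$ is PSPACE-complete if all operators in $T$ are deferrable, and EXP-complete otherwise.*

*Proof.* Local operators are Boolean functions of their arguments, which gives (1). An invariance is not deferrable, so (2) follows from Proposition 1 and Theorems 5, 6 and 7. ∎

**Proposition 18.** *All conditions in Theorems 16 and 17 are decidable from LTL formulas for the operators. Moreover, an operator is an eventuality or an invariance in each of these cases:*

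- *it is nontrivial and has the form $\mathsf F\theta$ or $\mathsf G\theta$;*
- *it is built by $\wedge,\vee,\mathsf F,\mathsf G,\mathsf U,\mathsf R$, with at least one temporal connective and no repeated argument.*

*Proof.* Residuals and components are computable from $\approx$. Condition (F2) says that no cycle can be reached in the automaton of nonempty residuals of $K$ without using a transition $K_x\to K_{xa}=K_a$ after the first letter. The remaining conditions are finitely many inclusions between ω-regular languages. For asymptotic operators, one tests the residuals that are reachable through a cycle.

In either listed case, we can fix some arguments to constants and identify the others so that the operator becomes a nontrivial unary $\mathsf F\theta$ or $\mathsf G\theta$. In the second case, do this by isolating an outermost temporal connective. Let $a'<a$ be the two resulting letters, so that $a'^\omega\notin L$ and $a^\omega\in L$. If $a'a^\omega\in L$, then $L$ is an eventuality. Otherwise the connective is $\mathsf G$, so $aa'a^\omega\notin L$, and $L$ is an invariance. ∎

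In particular, Theorem 17 is a complete trichotomy for $\mathsf X$-free operators without repeated arguments. The examples after Definitions 4 and 10 now settle the operator fragments of CTL with fairness. As in [Lüc15], we name a fragment by its universal operators. Thus $\mathsf{AF}$, $\mathsf{AG}$, $\mathsf{AGF}$ and $\mathsf{AFG}$ correspond to our $\mathsf G$, $\mathsf F$, $\mathsf{FG}$ and $\mathsf{GF}$.

**Corollary 19.** *The fragments generated by subsets of $\{\mathsf{AX},\mathsf{AF},\mathsf{AG},\mathsf{AU},\mathsf{AR},\mathsf{AGF},\mathsf{AFG}\}$ have the following complexity.*

| Operators | Satisfiability |
|---|---|
| none | NP-complete |
| a nonempty subset of $\{\mathsf{AX},\mathsf{AGF}\}$ | PSPACE-complete |
| a nonempty subset of $\{\mathsf{AG},\mathsf{AGF},\mathsf{AFG}\}$ | PSPACE-complete |
| any set containing $\mathsf{AF}$, $\mathsf{AU}$ or $\mathsf{AR}$ | EXP-complete |
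| any set containing $\mathsf{AX}$ and one of $\mathsf{AG}$, $\mathsf{AFG}$ | EXP-complete |

The PSPACE bound for $\mathsf{AF}$ in [Lüc15, Section 3.4] rests on the second clause of condition (Q7) there. That clause assumes that no temporal subformula of $\alpha$ is needed at a world where $\mathsf{AF}\alpha$ is still pending. This cannot be assumed, even if every subformula occurs only once. In the proof of Theorem 3, the formula $C_i$ is needed at time $t+4s$, while the obligation issued at $w_3$, which contains $C_i$, is pending.

### Conclusion

In both families, hardness is a property of a single operator. In the presence of $\mathsf X$, polynomial space suffices for operators that concern only a bounded prefix and a forgetful condition in the limit. Without $\mathsf X$, it suffices for operators whose witnesses can be postponed. Under the hypotheses of Theorems 16 and 17, every other operator gives the full complexity of CTL.

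The classification does not cover non-monotone operators, or sets that use $\mathsf X$ inside an operator without containing $\mathsf X$ itself. Nor does it cover non-local $\mathsf X$-free sets with neither an eventuality nor an invariance, such as $\{p\wedge\mathsf{GF}p\}$. For monotone operators, Theorems 5 and 11 still give upper bounds in these cases whenever their hypotheses hold. Finally, Theorem 3 uses unbounded nesting, so a classification at bounded temporal depth remains open.
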